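# THE COMPLEXITY OF SHORTEST DEDUCTIONS FOR 0-1 PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two rules of Blair suffice to deduce every valid inequality of a 0-1 problem. We show that estimating the number of steps in a shortest deduction, with real coefficients allowed, is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$. This holds for every approximation factor from $4s$ up to $2^{s^{\delta}}$, where $s$ is the size of the problem and $\delta>0$ is a constant. When continuous variables are present, the hardness extends to split cuts, and PosSLP-hardness extends to branch-and-cut proofs of infeasibility.

Consider a system

$$\text{(S)}\qquad \ell_1\ge 0,\ \dots,\ \ell_m\ge 0,$$

where the $\ell_s$ are affine functions of $x_1,\dots,x_N$ with integer coefficients. We call (S) *pure* if every variable must be zero or one, and *mixed* if some variables may be real. The bounds $0\le x_i\le 1$ on the 0-1 variables are always included in (S). Put $|S|=m+N$. Blair [4] proved that every inequality (I) which is valid for a pure system, that is, true of all its solutions, can be reached from (S) by the following rules.

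*Linear deduction.* From inequalities $\ell_s\ge0$ already available, deduce $\mu_0+\sum\mu_s\ell_s\ge 0$, where all $\mu_s\ge0$.

*Nameless rule.* If $x_i$ is a 0-1 variable, then from $\ell+\gamma x_i\ge0$ and $\ell+\gamma'(1-x_i)\ge 0$ deduce $\ell\ge0$.

All coefficients may be real. Let $\operatorname{len}(S,I)$ be the least number of steps in a deduction of (I), or $\infty$ if there is none. A nameless step, together with two linear deductions supplying its premises, is a lift-and-project cut [3]. So, up to constants, $\operatorname{len}(S,I)$ is the number of such cuts needed to prove (I).

We ask how hard it is to tell whether a short deduction exists. One cannot simply guess the deduction, because its numbers may be too long to write down. A *straight-line program* starts from $1$ and forms integers by $+,-,\times$. *PosSLP* is the problem of deciding whether its result is positive [1]. The class $\mathrm{NP}^{\mathrm{PosSLP}}$ is NP with an oracle for this problem.

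**THEOREM 1.** *There are constants $c,\varepsilon>0$ for which the following hold.*

(a) *Let $X\in\mathrm{NP}^{\mathrm{PosSLP}}$. From any string one can compute in polynomial time a pure system* (S), *in which the variables have coefficients $0,\pm1,\pm2$, and a valid inequality* (I), *such that*

$$\operatorname{len}(S,I)\le c|S|\ \text{ if the string is in }X,\qquad \operatorname{len}(S,I)>2^{|S|^{\varepsilon}}\ \text{ otherwise.}$$

(b) *Consider triples $(S,I,L)$, with* (S) *pure or mixed,* (I) *rational, and $L\ge1$ written in unary. Some language in $\mathrm{NP}^{\mathrm{PosSLP}}$ contains every triple with $\operatorname{len}(S,I)\le L$ and no triple with $\operatorname{len}(S,I)>4|S|L$.*

Suppose that $\rho(s)\ge 4s$ for all $s$, and that $\rho(s)\le 2^{s^{\varepsilon/2}}$ for large $s$. Then telling $\operatorname{len}\le L$ from $\operatorname{len}>\rho(|S|)L$ is a complete promise problem for $\mathrm{NP}^{\mathrm{PosSLP}}$. In particular, it has polynomially checkable certificates, in any format whatever, if and only if PosSLP is in NP. For the "if" direction, note that an integer $v$ is nonpositive exactly when $1-v$ is positive.

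For mixed systems we can treat stronger methods of proof. The *split rule* is the nameless rule with $\gamma,\gamma'\ge0$ and with $x_i$ replaced by any affine function $\psi$ of the 0-1 variables having integer coefficients. It yields the split cuts.

A *conflict* is a finite set of weak or strict linear inequalities with no real solution. A *valuation* attaches a real number $\ell^*$ to each affine function $\ell$, subject to only two requirements:

- $(t\ell)^*=t\ell^*$ for all real $t$;
- there is a 0-1 vector $z$ such that $\ell^*=\ell(z)$ whenever $\ell$ contains no real variable.

The valuation makes $\ell\ge0$ *true* if $\ell^*\ge0$, and $\ell>0$ true if $\ell^*>0$. A *conflict proof* for (S) is a family of conflicts such that every valuation making (S) true makes all members of some conflict true.

A branch-and-cut proof of infeasibility gives a conflict proof. Each leaf contributes its linear program. Each term of a disjunctive cut contributes the current linear program, the term, and the negation of the cut. Arbitrary disjunctions on the 0-1 variables are allowed, as is branching on the sign of any affine function. Propositional reasoning about the inequalities is free.

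**THEOREM 2.** *The constants $c,\varepsilon$ can be chosen so that the following also hold.*

(a) *If* (S) *is allowed to be mixed, Theorem* 1(a) *holds with the lower bound extended to deductions that use the split rule.*

(b) *From a straight-line program one can compute in polynomial time a bounded mixed system* (S) *without solutions, with the following property. If the result of the program is positive, then $-1\ge0$ can be deduced by Blair's rules in at most $c|S|$ steps. Otherwise every conflict proof for* (S) *has more than $2^{|S|^\varepsilon}$ conflicts.*

*Proof of the theorems.* We first build a mixed system in which a short proof is forced to carry out a given arithmetic computation. This gives Theorem 2(b). We then let the proof choose the input of the computation, which gives Theorems 1(a) and 2(a). Theorem 1(b) comes last.

A *program* has inputs $w_1,\dots,w_b\in\{0,1\}$ and a sequence of *gates*. The value $\alpha_k$ of gate $k$ is given by one of

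$$\alpha_k=1,\qquad \alpha_k=w_i,\qquad \alpha_k=\alpha_i\alpha_j,\qquad \alpha_k=(\alpha_i\pm\alpha_j)/2,$$

where $i,j<k$ in the last two cases. Thus $|\alpha_k|\le1$. Some gates are *outputs*. The program *accepts* $w$ if all outputs are positive, and *rejects* $w$ otherwise.

**LEMMA 1.** *Every $X\in\mathrm{NP}^{\mathrm{PosSLP}}$ reduces in polynomial time to the question whether a program accepts some input. PosSLP reduces to the question whether a program without inputs accepts.*

*Proof of lemma.* For the moment allow the integer operations $+,-,\times$. Let $w$ encode a run of the machine for $X$, including its queries, padded to a common length, and the answers it supposedly receives.

A Boolean circuit checks that the run is legal and accepting, given these answers. For each query it also computes bits $\theta(k,\circ,i,j)$ which tell whether the $k$th instruction is $v_k=v_i\circ v_j$. We simulate this circuit by the operations $uv$ and $1-u$, and make the result of the check an output.

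Each query is evaluated by $v_k=\sum\theta(k,\circ,i,j)(v_i\circ v_j)$. If its value is $v$ and its supposed answer is $\theta\in\{0,1\}$, we make $(2\theta-1)(2v-1)$ an output. This is positive exactly when the answer is right.

Finally, represent each integer as a quotient $u/d$ of gate values with $d>0$. The product of $(u,d)$ and $(\bar u,\bar d)$ is $(u\bar u,d\bar d)$. Their sum or difference is $\big((u\bar d\pm\bar ud)/2,\ (d\bar d+0)/2\big)$, where $0=(1-1)/2$. The numerators have the required signs. This last step alone proves the second assertion. Q.E.D.

We now describe the *calculator* of a program. It depends on parameters $n$ and $r$.

Let $(V,E)$ be the $3n\times 3n$ grid graph. If $n$ edges are deleted, at least $2n$ rows and at least one column remain intact, so some component contains more than half the vertices. Orient the edges. Put $\sigma_{ve}=1$ if $e$ enters $v$, $\sigma_{ve}=-1$ if $e$ leaves $v$, and $\sigma_{ve}=0$ otherwise.

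The real variables are a scalar $y$ and a number of pairs. The two coordinates of a pair $p$ are written $p',p''$. There is a pair $p_{ke}$ for each gate $k$ and edge $e$.

A *port* $\pi$ on gate $k$ consists of 0-1 variables $x_{\pi e}$ $(e\in E)$, pairs $q_{\pi v}$ $(v\in V)$, and pairs $o_{\pi0},\dots,o_{\pi r}$, subject to

$$\text{(1)}\qquad q_{\pi v}=\sum_e\sigma_{ve}\,x_{\pi e}\,p_{ke},$$

$$\text{(2)}\qquad o_{\pi0}=\sum_v q_{\pi v},$$

$$\text{(3)}\qquad o_{\pi i}=2\,o_{\pi,i-1}\qquad(1\le i\le r).$$

We call $o_{\pi r}$ the *result* of the port.

For each $k$ and $e$ we impose conditions on $p=p_{ke}$ according to the following table. In the last two rows, $A$ and $B$ are the results of two new ports, on gates $i$ and $j$ respectively, made for this particular $(k,e)$.

| Gate | Conditions |
|---|---|
| $\alpha_k=1$ | $p''=p'$ |
| $\alpha_k=w_i$ | $p''=w_ip'$ |
| $\alpha_k=\alpha_i\alpha_j$ | $A'=p',\quad B'=A'',\quad p''=B''$ |
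| $\alpha_k=(\alpha_i\pm\alpha_j)/2$ | $A'=B'=p',\quad 2p''=A''\pm B''$ |

Here the $w_i$ are 0-1 variables. On each output gate $k$ we put one more port, with result $O_k$, and we require

$$\text{(4)}\qquad O_k'\ge0,\qquad O_k''\le0,\qquad \sum_k O_k'\ge y.$$

Each of these requirements is a conjunction of statements of the form "if certain 0-1 variables have certain values, then $\lambda\ge0$." The hypothesis concerns at most four variables, and may be empty. The form $\lambda$ is homogeneous in the real variables, with coefficients $0,\pm1,\pm2$.

A *literal* is a function $x$ or $1-x$ of a 0-1 variable. Let $D$ be the sum of literals which vanishes exactly when the hypothesis holds. We write the statement as

$$\text{(5)}\qquad \lambda+2D\ge0.$$

These inequalities make up the calculator. It may be given a *switch*, a further 0-1 variable $a$. This means that $a=1$ is added to every hypothesis.

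The right-hand sides of (1) sum to zero over $v$. So in any solution with the switch on, all results vanish and $y\le0$. The next two lemmas show that short proofs cannot use this cancellation, although they can follow the slopes $p''/p'$ through the program.

**LEMMA 2.** *Suppose the program accepts $\bar w$. Let $D_0=(1-a)+\sum_i|w_i-\bar w_i|$, the first term being omitted if there is no switch. Then, for some $\Gamma\ge 0$, the inequality $-y+\Gamma D_0\ge0$ can be deduced in a number of steps linear in the size of the calculator.*

*Proof of lemma.* Say that $\lambda\ge0$ is *obtained* when $\lambda+\Gamma D_0\ge0$ has been deduced for some $\Gamma\ge0$. Linear deduction lets us increase $\Gamma$ and form nonnegative combinations of obtained inequalities. An equation is treated as two inequalities. We obtain $p_{ke}''=\alpha_kp_{ke}'$ by induction on $k$, where $\alpha_k$ is the value on input $\bar w$.

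Suppose this has been done for gate $k$, and let $\pi$ be a port on it. Fix a vertex $v$. For each 0-1 pattern $(\beta_e)$ on the edges at $v$, a linear deduction from (1) gives

$$\pm(q_{\pi v}''-\alpha_kq_{\pi v}')+4\sum_{e\ni v}|x_{\pi e}-\beta_e|+\Gamma D_0\ge0 .$$

We may use the same $\Gamma$ for all patterns. For each sign, at most fifteen nameless steps remove the sum. So $q_{\pi v}''=\alpha_kq'_{\pi v}$ is obtained. By (2) and (3), so is $o_{\pi r}''=\alpha_ko_{\pi r}'$.

The table now gives the induction step. For instance, at a product gate we have $p''=B''=\alpha_jA''=\alpha_j\alpha_ip'$.

At an output we obtain $\alpha_kO_k'=O_k''\le0$. Since $\alpha_k>0$, we obtain $O_k'\le0$, and (4) gives $y\le0$. Q.E.D.

For the lower bounds, take any number of calculators which share only the variable $y$. Let $P$ be the total number of ports. From now on, $r$ is the least integer for which

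$$\eta:=2^{-r}P|E|\le 2^{-n-2}.$$

A *seed* consists of bits $z_{\pi e}$ and numbers $t_{ke}\in[0,1]$, for all the calculators. A random seed has independent uniform entries.

Give each calculator an input which its program rejects, and select its first nonpositive output. We attach a number $\tau_\pi$ to each port as follows.

- The two ports made for $(k,e)$ get $t_{ke}$, except that the second port of a product $\alpha_i\alpha_j$ gets $\alpha_it_{ke}$.
- The port in (4) on a selected output gets $1$.
- The other ports in (4) get $0$.

Thus $|\tau_\pi|\le1$. Define a point $\xi$ by giving the inputs their chosen values, setting the switches and $y$ equal to $1$, and putting

$$x_{\pi e}=z_{\pi e},\qquad p_{ke}=t_{ke}(1,\alpha_k),\qquad o_{\pi i}=2^{i-r}\tau_\pi(1,\alpha_k)\quad(\pi\text{ on gate }k).$$

The pairs $q_{\pi v}$ are determined by (1). This point meets every requirement except possibly (2).

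For an affine function $\ell$ and a port $\pi$ on gate $k$, let $c_{\pi v}(\ell)$ be the coefficient of $q'_{\pi v}$ plus $\alpha_k$ times the coefficient of $q''_{\pi v}$. Let $\kappa_\pi(\ell)$ be the median of these numbers over $v\in V$. Throughout, the median of an even number of values is the mean of the middle two. Put

$$\text{(6)}\qquad \ell^*=\ell(\xi)+2^{-r}\sum_\pi\tau_\pi\kappa_\pi(\ell).$$

This is a valuation. For a fixed seed, $\ell^*$ does not depend on the input of a calculator unless $\ell$ contains one of that calculator's variables other than $y$.

**LEMMA 3.** *The valuation* (6) *makes every inequality* (5) *true. For fixed rejected inputs, a fixed conflict and a random seed, it makes all members of the conflict true with probability at most $2^{1-n}$.*

*Proof of lemma.* The two coordinates of $\sum_vq_{\pi v}-o_{\pi0}$ have values $-2^{-r}\tau_\pi(1,\alpha_k)$ at $\xi$, and their medians are $1$ and $\alpha_k$. Hence (2) is true.

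Every other inequality (5) involves the variables $q$ at no more than one vertex. Its medians therefore vanish, and we need only check it at $\xi$. It holds there when its hypothesis does. A hypothesis can fail only in (1) or at an input gate, and then $\lambda(\xi)\ge-D(\xi)$. This proves the first assertion.

Now adjoin the true inequality $1>0$ to the conflict. Motzkin's transposition theorem says that some nonnegative combination of the left-hand sides is identically zero, with a positive multiplier on a strict inequality. Scale the members by these multipliers and discard those with multiplier zero. Then $\sum_s\ell_s=0$. If all members are true, (6) gives

$$\text{(7)}\qquad 0<\sum_s|\ell_s^*|=\sum_s\ell^*_s\le2^{-r}P\Delta,\qquad\text{where }\ \Delta=\max_\pi\Big|\sum_s\kappa_\pi(\ell_s)\Big|.$$

The number $\Delta$ does not depend on the seed. We may assume $\Delta>0$. Fix a port $\pi$, on gate $k$ say, which attains the maximum. Put

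$$d_{se}=\sum_v\sigma_{ve}c_{\pi v}(\ell_s),\qquad T_e=\sum_s|d_{se}|.$$

Let $F$ consist of $n$ edges with the largest $T_e$, and let $T=\min_{e\in F}T_e$.

After $F$ is deleted, some component contains more than half the vertices. Let $v$ be one of them. The median $\kappa_\pi(\ell_s)$ lies between the least and the greatest value of $c_{\pi\cdot}(\ell_s)$ on that component. Hence

$$|\kappa_\pi(\ell_s)-c_{\pi v}(\ell_s)|\le\sum_{e\notin F}|d_{se}|.$$

Summing over $s$ and using $\sum_sc_{\pi v}(\ell_s)=0$, we get $\Delta\le|E|T$. So $T>0$, and (7) implies

$$\text{(8)}\qquad \sum_s|\ell_s^*|\le\eta T.$$

It remains to show that (8) is unlikely. For fixed $z$, each $\ell_s^*$ is an affine function of the numbers $t$. Let $\phi_{se}$ be the coefficient of $t_{ke}$ in it.

Fix the bits of all ports other than $\pi$. Then $\phi_{se}$ depends only on $z_{\pi e}$, and it changes by $d_{se}$ when this bit changes from $0$ to $1$. So $\sum_s|\phi_{se}|\ge T_e/2$ for at least one value of the bit. With probability at least $1-2^{-n}$, therefore, some $e\in F$ has $\sum_s|\phi_{se}|\ge T/2$.

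Fix such $z$ and $e$, and fix all the numbers $t$ except $t_{ke}$. If two values $t,\bar t$ of $t_{ke}$ both satisfy (8), then $|t-\bar t|\,T/2\le2\eta T$. So the conditional probability of (8) is at most $4\eta\le2^{-n}$. Q.E.D.

Theorem 2(b) follows. Take the program without inputs given by Lemma 1, and let $n$ be its number of gates, padded to exceed a large constant. Use one calculator without a switch. Add $y\ge1$ and the bounds $-4\le\zeta\le4$ for every real variable $\zeta$. The resulting system has no solution, and its size is polynomial in $n$.

If the program accepts, Lemma 2 deduces $-y\ge0$, and one more step gives $-1\ge0$. If it rejects, (6) makes the whole system true for every seed. By Lemma 3, a conflict proof then needs at least $2^{n-1}$ conflicts.

We turn to Theorem 1(a). Take the program given by Lemma 1. Let $h$ be its total number of inputs and gates, padded to exceed a large constant. Put

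$$R=120h,\qquad n=bR+2h,\qquad K=4h.$$

Make levels $0,1,\dots,b$, each with $R$ *nodes*. A node $\nu$ of level $j$ owns the following 0-1 variables:

- a switch $a_\nu$, the node being *on* when $a_\nu=1$;
- a *label* $w_{\nu1},\dots,w_{\nu j}$;
- if $j<b$, *pointers* $f_{\nu\beta\nu'}$, for $\beta\in\{0,1\}$ and $\nu'$ in level $j+1$.

Consider these requirements.

(T1) Some node of level $0$ is on.

(T2) If $\nu$ is on and has level less than $b$, then for each $\beta$ some $f_{\nu\beta\nu'}$ equals $1$.

(T3) If $\nu$ is on and $f_{\nu\beta\nu'}=1$, then $\nu'$ is on, and its label is the label of $\nu$ followed by $\beta$.

Write them as clauses, treating (T3) one bit at a time. For a clause whose literals have sum $D$, we put in (S) the inequality

$$\text{(9)}\qquad -y+D\ge0.$$

Each node $\nu$ of level $b$ receives its own calculator, with switch $a_\nu$ and with the label of $\nu$ as input. Finally, each real variable $\zeta$, including $y$, is replaced by

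$$\zeta=u_{\zeta1}+\dots+u_{\zeta,2K}-K,$$

where the $u_{\zeta i}$ form a *block* of new 0-1 variables. This defines a pure system (S) of size polynomial in $h$. The inequality (I) is $-y\ge0$.

It is valid. In a solution with $y>0$, all the clauses would hold, so some node of level $b$ would be on. Its calculator would give $y\le0$.

**LEMMA 4.** *If the program accepts some $\bar w$, then $\operatorname{len}(S,I)=O(|S|)$.*

*Proof of lemma.* Say that a clause with literal sum $D$ is *reached* when $-y+\Gamma D\ge0$ has been deduced for some $\Gamma\ge0$. Two linear deductions and a nameless step reach the resolvent of two reached clauses.

For $\nu$ in level $j$, put $D_\nu=(1-a_\nu)+\sum_{i\le j}|w_{\nu i}-\bar w_i|$. For $j=b$ this clause is reached by Lemma 2, whose deduction remains correct after the blocks are substituted.

Suppose that $D_{\nu'}$ is reached for all $\nu'$ in level $j+1$. Let $\nu$ be in level $j$, and put $\beta=\bar w_{j+1}$. Resolving $D_{\nu'}$ with clauses of (T3) gives $D_\nu+(1-f_{\nu\beta\nu'})$. Resolving these clauses with (T2) gives $D_\nu$.

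At level $0$ we have $D_\nu=1-a_\nu$. Then (T1) gives the empty clause, which is (I). Each inequality (9) has been used at most once. Q.E.D.

**LEMMA 5.** *If the program rejects every input, then $|S|+1+(N+2)\operatorname{len}(S,I)>2^h$.*

*Proof of lemma.* Suppose not. Count $1\ge0$ among the initial lines. By Carathéodory's theorem, each linear deduction needs at most $N+1$ premises, and we break it into steps of the form $\ell=\mu_1\ell_1+\mu_2\ell_2$. The deduction then has at most $2^h$ lines, including the initial ones.

Let $Z$ be the set of 0-1 vectors with exactly $K$ ones in each block. Every $\zeta$ vanishes on $Z$, so every point of $Z$ solves (S).

For a line $\ell\ge0$, let $\theta_\zeta$ be the median of its coefficients on the block of $\zeta$. Write

$$\ell=\lambda+g,\qquad \lambda=\sum_\zeta\theta_\zeta\,\zeta .$$

Express $g$ as a constant plus a positive combination of literals on distinct variables. In each block, at most $K$ coefficients of $g$ are positive and at most $K$ are negative. So all these literals vanish together at some point of $Z$, and the constant is nonnegative. Consequently, $g$ can vanish at a 0-1 point only if all its literals do.

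The line is *thin* if $g$ contains fewer than $K/2$ variables from each block. It *mentions* a node if $g$ contains a switch, label or pointer variable of that node.

We now make three random choices.

- Each node is switched on or off independently with probability $1/2$. The labels and pointers of the off nodes get independent random values.
- Each block gets a uniformly random value with $K$ ones.
- A seed is chosen, and the variables $x_{\pi e}$ get the values $z_{\pi e}$.

With positive probability all of the following hold.

(i) *Every level has at least $30h$ nodes on.* By Hoeffding's inequality, this fails with probability at most $(b+1)e^{-15h}$.

(ii) *In every line mentioning more than $3h$ nodes, some literal of $g$ has been set to $1$.* Each mentioned node has this effect with probability at least $1/4$, independently of the others. So this fails with probability at most $2^h(3/4)^{3h}$.

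(iii) *In every line which is not thin, some literal of $g$ has been set to $1$.* This fails with probability at most $2^h\,2^{2K-2h}/\binom{2K}{K}\le(8h+1)2^{-h}$.

(iv) *For every linear step and every labelling of level $b$, the valuation* (6) *falsifies some member of the conflict*

$$\mu_1\lambda_1\ge0,\qquad\mu_2\lambda_2\ge0,\qquad-(\mu_1\lambda_1+\mu_2\lambda_2)>0.$$

Here $\lambda_1,\lambda_2$ belong to the two premises and are read as forms in the real variables. By Lemma 3, this fails with probability at most $2^h2^{bR}2^{1-n}=2^{1-h}$.

The four bounds sum to less than $1$ for large $h$. Fix a choice satisfying (i)–(iv).

A *completion* $\omega$ gives values to the remaining variables, which are the labels and pointers of the on nodes. It is a point of $Z$, so $\ell(\omega)=g(\omega)\ge0$ for every line. Say that a line *fails* at $\omega$ if

$$g(\omega)=0\quad\text{and}\quad\lambda^*<0,$$

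where (6) is computed from the labels in $\omega$. The last line has $g=0$ and $\lambda^*=(-y)^*=-1$, so it fails at every completion.

Consider a line which fails at some $\omega$. By (ii) and (iii), it is thin and mentions at most $3h$ nodes. We claim that whether it fails depends only on the variables of those nodes. It suffices to show that the line mentions $\nu$ whenever $\theta_\zeta\neq0$ for a variable $\zeta\ne y$ of the calculator at $\nu$.

Suppose it does not. Starting from $\omega$, set $a_\nu=0$. Then change one variable of the block of $\zeta$, not occurring in $g$, so that $\zeta=-\operatorname{sgn}\theta_\zeta$. This is possible because the line is thin. The new point solves (S): in each inequality (5) of that calculator, the first term is at least $-2$ and the second at least $2$. But $\ell=-|\theta_\zeta|<0$ there, which is impossible for a deduced line. This proves the claim.

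Next we show that when a deduced line fails at $\omega$, so does one of its premises.

*Case* 1. The line is $\mu_1\ell_1+\mu_2\ell_2$. Each premise with a positive multiplier vanishes at $\omega$, and so is thin by (iii). In each block, more than $K$ coefficients of $\ell$ therefore equal the corresponding combination of medians. Thus $\lambda=\mu_1\lambda_1+\mu_2\lambda_2$. By (iv), $\mu_s\lambda_s^*<0$ for some $s$, and that premise fails.

*Case* 2. The line comes from the nameless rule on $x_i$. Take the premise $\ell+\gamma x_i$ if $x_i=0$ at $\omega$, and the other premise if $x_i=1$. This premise vanishes at $\omega$. It differs from the thin line $\ell$ in the coefficient of at most one variable, so it has the same $\lambda$. Hence it fails.

An initial line can fail at $\omega$ only if it is an inequality (9) whose clause is violated by $\omega$. Indeed, the bounds and $1\ge0$ have $\lambda=0$. If an inequality (5) has $D(\omega)=0$, then $D(\xi)=0$, and Lemma 3 gives $\lambda^*=(\lambda+2D)^*\ge0$.

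A *partial tree* on a set $U$ of on nodes assigns their labels and pointers so that two conditions hold.

- Each $\nu\in U$ of level less than $b$ has, for each $\beta$, exactly one pointer equal to $1$, and that pointer leads to an on node.
- The nodes pointed to can be labelled, in agreement with the labels assigned on $U$, so that (T3) holds for all $\nu\in U$.

A partial tree restricts to any subset of $U$. If $|U|<9h$, it also extends to any further on node. Give that node the label required of it, or any label if it is not pointed to. Unless its level is $b$, point it to two distinct on nodes of the next level which are neither in $U$ nor pointed to. These exist by (i), since fewer than $27h$ nodes are excluded.

Now walk backward through the deduction. At each stage we hold a partial tree on the on nodes mentioned by the current line, such that the line fails at every completion agreeing with the tree. We start at the last line with the empty tree.

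At a deduced line, extend the tree to the on nodes mentioned by those premises which fail somewhere. At most $9h$ nodes are involved. Complete the assignment arbitrarily. By Cases 1 and 2, some premise fails. Move to that premise and restrict the tree to the on nodes it mentions. By the claim, the premise fails at every completion agreeing with the restricted tree.

The walk ends at a clause which is violated under a partial tree covering all its on nodes. But (T1) holds by (i). The clauses of (T2) and (T3) hold trivially when $\nu$ is off, and by the definition of a partial tree when $\nu$ is on. This is a contradiction. Q.E.D.

Since $|S|$ is bounded by a fixed polynomial in $h$, Lemmas 4 and 5 give Theorem 1(a).

For Theorem 2(a), use the same system without replacing the real variables by blocks. Lemma 4 is unchanged. In Lemma 5, let $Z$ consist of the points whose real variables vanish, and let $\lambda$ be the part of $\ell$ in the real variables. Thinness is then unnecessary, and $\zeta$ can be set to $\pm1$ directly.

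Only the split rule needs attention. Suppose its conclusion $\ell$ fails at $\omega$. If $\psi(\omega)\le0$, the premise $\ell+\gamma\psi$ is at most zero at $\omega$, and hence is zero by validity. It has the same $\lambda$, so it fails. If $\psi(\omega)\ge1$, the other premise fails in the same way.

It remains to prove Theorem 1(b). Take a finite list of affine functions $\ell_s$ which includes $1$, and a 0-1 variable $x_i$. Let $W$ be the cone of vectors $(\mu,\mu')\ge0$ such that $\sum\mu_s\ell_s$ and $\sum\mu_s'\ell_s$ have the same coefficient on every variable other than $x_i$. Each such vector determines unique $\ell,\gamma,\gamma'$ with

$$\sum\mu_s\ell_s=\ell+\gamma x_i,\qquad\sum\mu'_s\ell_s=\ell+\gamma'(1-x_i),$$

and $\ell$ depends linearly on $(\mu,\mu')$. Call $\ell$ a *basic cut* if it comes from an extreme ray of $W$. A basic cut can be deduced in three steps. Up to scale, it is determined by $i$ and the support of the ray.

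Suppose (I) has a deduction of at most $L$ steps. Start with the list consisting of $1$ and the functions in (S). We extend the list so that each successive line of the deduction is a nonnegative combination of its members.

A linear deduction requires nothing new. The conclusion of a nameless step comes from a vector of $W$, so it is a nonnegative combination of basic cuts. By Carathéodory's theorem $N+1$ of them suffice, and we append these. After at most $(N+1)L$ basic cuts, (I) is a nonnegative combination of linearly independent members of the list.

A nondeterministic machine guesses the index $i$ and the support for each of at most $(N+1)L$ cuts, and also the support of the final combination. It computes the multipliers by Gaussian elimination and checks that they are nonnegative. This takes polynomially many arithmetic operations and sign tests. Each rational number is stored as a quotient of two integers given by straight-line programs, and the PosSLP oracle answers the sign tests.

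The machine accepts if $\operatorname{len}(S,I)\le L$. If it accepts, then $\operatorname{len}(S,I)\le3(N+1)L+1\le4|S|L$. Q.E.D.

*Remark* 1. Dash [7] proved that lift-and-project proofs can be exponentially long. The closest results on recognizing short proofs are the NP-hardness theorems of Atserias and Müller [2] for resolution, and of Göös, Koroth, Mertz and Pitassi [8] for Chvátal–Gomory cutting planes. The nodes, switches and pointers used above, and the random choice of switches, are adapted from [2]. The device of carrying the term $\Gamma D_0$ through a deduction comes from the two lemmas of [4].

For Chvátal–Gomory proofs of infeasibility, the length problem lies in NP, because Cook, Coullard and Turán [5] showed that the numbers can be kept short. Dadush and Tiwari [6] did the same for branching proofs, up to a factor $O(N)$ in length. By Theorem 1, no such result holds for Blair's deductions, under any encoding, unless PosSLP is in NP. The best upper bounds we know for PosSLP lie in the counting hierarchy [1], [11].

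Arithmetic on slopes goes back to von Staudt, and hiding a cancellation in a graph goes back to Tseitin. Hadarean, Horn and King [9] bound the number of conflicts when the inequalities come from the given formula. Hirsch and Sluch [10] obtain lower bounds for reasoning with disjunctions of inequalities, without the bounds $x_i\le 1$. As in Lemma 3, they choose the values of the variables after seeing the proof.

*Remark* 2. Theorems 1(a) and 2(a) concern the exact deduction of an inequality from a system which has solutions. For proofs of infeasibility we have shown only PosSLP-hardness, and only for mixed systems. The upper bound in Theorem 1(b) is proved for Blair's two rules alone, and it does not cover approximation factors below $4|S|$.
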